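# Strange Attractors and Universal Return Maps in a 3-Node Recurrent Neural Network with a Suitably Chosen Triggering Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Townley et al. proved that generic orbits of a 3-node recurrent neural network approach periodic orbits when its two weights satisfy two inequalities and the second weight $w_2$ is positive. They allowed for general smooth, odd, bounded, increasing triggering functions, and left the case $w_2<0$ open. We show that, in this class of functions, the sign condition cannot be dropped. For every pair of weights satisfying the inequalities with $w_2<0$, we construct a triggering function for which the network has a Hénon-like strange attractor. The function is a finite positive combination of shifted hyperbolic tangents. It can also be chosen to give arbitrarily many stable limit cycles and arbitrarily large topological entropy. These results follow from a universality theorem: with the weights fixed and only the triggering function varied, a return map approximates any smooth diffeomorphism of the plane having a certain constant Jacobian. Our functions have several steep steps, and we do not decide the case of tanh itself.

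**Keywords:** Recurrent neural networks, Strange attractors, Competitive systems, Universal dynamics.

## 1 Introduction

A recurrent neural network (RNN) which is to teach a motion by repetition must first produce that motion reliably. Ruiz et al. (1998) and Townley et al. (2000) proposed for this purpose a Teaching Network with three neurons, four connections and two free weights $w_1,w_2$. For weights in an explicit region with $w_2>0$, Theorem 3.4 of Townley et al. gives convergence of generic orbits to periodic orbits. Their Remark 3.5 raises two extensions. One replaces tanh by other smooth, odd, bounded, monotone triggering functions. The other, which they could not prove but which their simulations supported, is to $w_2<0$. We ask whether the two extensions can hold together.

Earlier work bears on this question from three directions.

One line of work establishes regular behaviour. Three-dimensional competitive systems obey a Poincaré–Bendixson theorem, see Smith (1995), and this is what settles $w_2>0$. For $w_2<0$, Ruiz et al. (1998) obtain approximate periodicity on long finite time intervals. Gao and Zhang (2008) study the equilibria of the network and their bifurcations.

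A second line finds chaos in particular small networks, by simulation or with computer assistance. Das et al. (2002) and Yang and Yuan (2005) treat three-neuron networks with other patterns of connections. Li and Yang (2006) treat discontinuous networks with unequal decay rates. These examples concern selected parameter values and do not apply to the Teaching Network.

A third line realises prescribed dynamics. For RNNs this is done by increasing the number of neurons, see Funahashi and Nakamura (1993) and Vakulenko (2000). In fixed dimension, Turaev (2003) showed that rescaled iterates of Hénon-like maps approximate all area-preserving maps. We use his approximation theorem, and his idea of placing the desired dynamics in a very small neighbourhood of a periodic orbit.

Our main result keeps both the three neurons and the weights fixed. At **every** point of the region of Townley et al. with $w_2<0$, the choice of triggering function alone makes a return map approximate any planar diffeomorphism with a certain constant Jacobian (Theorem 4.4). Strange attractors follow (Theorem 5.2). Within that region, therefore, the Poincaré–Bendixson property holds for all triggering functions of the class if and only if $w_2\ge0$ (Corollary 5.3).

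The mechanism is as follows. When both weights are negative and the first two neurons move in opposite directions, their effects on the third can cancel. The third neuron then rests on a plateau while the other two keep moving. Nearby orbits spend a whole interval of time sampling the triggering function near one point, so its fine structure there acts on them as a force which we can prescribe.

Section 2 fixes the notation. Section 3 constructs a periodic solution with a plateau, and Section 4 uses the plateau to prescribe the return map. Section 5 draws the dynamical consequences.

## 2 Structure of the Teaching Network and its return maps

The network is the system $\dot z=f_\sigma(z)$ given by

$$
\begin{aligned}
\dot z_1&=-z_1+\sigma(z_2),\\
\dot z_2&=-z_2+\sigma(z_3),\\
\dot z_3&=-z_3+w_1\sigma(z_1)+w_2\sigma(z_2).
\end{aligned}\tag{1}
$$

**Definition 2.1** A function $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is $C^\infty$, odd and bounded, with $\sigma'>0$ and $\sigma'(0)=1$. An admissible function is a *tanh sum* if it is a finite sum $\sum_i c_i\tanh\lambda(x-\theta_i)$ with $c_i,\lambda>0$.

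The weight region of Townley et al. is

$$2w_2-w_1\ge8,\qquad 27w_1^2-4w_2^3>0. \tag{2}$$

Put $a=-w_1$ and $b=-w_2$. The part of (2) with $w_2<0$ is

$$b>0,\qquad a\ge 2b+8. \tag{3}$$

We fix such weights throughout Sections 3 and 4. For every admissible $\sigma$ the origin is then the only equilibrium, because at an equilibrium $z_1$ and $z_2$ have the sign of $z_3$. The linearisation at the origin is the same as for tanh.

Let $\varphi^t$ be the flow of (1). Since the vector field is odd, we work with half turns.

**Definition 2.2** Let $K\subset\mathbb R^2$ be a closed disc. A smooth map $R:K\to\mathbb R^2$ is a *half-return map* if there are an affine embedding $\iota:\mathbb R^2\to\mathbb R^3$ and a smooth function $T>0$ on $K$ such that

$$\varphi^{T(x)}(\iota x)=-\iota R(x),\qquad \varphi^t(\iota x)\notin\pm\iota K\quad\text{for }0<t<T(x),$$

and the flow is transversal to $\iota\mathbb R^2$ at $\iota x$ and $\iota R(x)$.

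Where it is defined, $R^2$ is an ordinary return map.

## 3 Existence of periodic solutions with a plateau

We start from piecewise constant triggering functions, for which orbits consist of straight segments, as in Glass and Pasternack (1978). A *staircase* is an odd, non-decreasing, piecewise constant function with finitely many jumps. The jump points are its *thresholds*.

A continuous, piecewise smooth solution of (1) for a staircase is *regular* if at each time at most one coordinate is at a threshold, and that coordinate has non-zero velocity. This velocity is well defined because $\dot z_i$ does not involve $\sigma(z_i)$.

**Lemma 3.1** *Let $z$ be a regular solution for a staircase $s$ on a compact time interval. Let $\sigma_n$ be admissible functions or staircases which converge to $s$ away from its thresholds. Let $z^n$ be corresponding solutions which converge to $z$ at one time. Then $z^n\to z$ uniformly. If $t_n\to t$, every limit point of $\dot z_i^n(t_n)$ lies between the two one-sided values of $\dot z_i(t)$.*

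**Proof** By monotonicity the $\sigma_n$ are locally uniformly bounded, and they converge locally uniformly between thresholds. Between switching times, Gronwall's inequality therefore applies. Near a switching time the field stays bounded and the speed of the switching coordinate stays away from zero. The time spent within distance $\eta$ of the threshold is thus $O(\eta)$, which gives uniform convergence.

At a switch of $z_j$, the limit points of $\sigma_n(z_j^n(t_n))$ lie between the adjacent values of $s$. The field is affine in this quantity, and the last claim follows. □

For $\sigma=\operatorname{sgn}$, solutions in the octant with signs $(+,+,-)$ move straight towards $(1,-1,-a-b)$. They preserve

$$\mathcal I(z)=\Big(\frac{1+z_2}{1-z_1},\ \frac{a+b+z_3}{1-z_1}\Big),$$

which is injective on $\Sigma=\{z_3=-\tfrac12,\ z_1<1\}$. The solution leaving $(0,Y,Z)$, with $Y,Z>0$, enters this octant when $e^t=1+Z/(a+b)$. It then has

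$$\mathcal I=\Big(Y+1+\frac{2Z}{a+b},\ a+b+Z\Big). \tag{4}$$

**Lemma 3.2** *There are a closed disc $D\subset\mathbb R^2$, staircases $s_\mu$ and points $P=P(\mu)\in\mathbb R^3$, for $\mu\in D$, with the following properties. The points, thresholds and staircase values depend continuously on $\mu$, and:*

*(i) $P_2$ is a threshold, $P_1$ and $P_3$ are not, and $-\min(P_2,P_3)<P_1<0$. The solution through $P$ has $\dot z_1>0>\dot z_2$ on both sides of $P$, while $\dot z_3$ jumps there from a negative to a positive value.*

*(ii) The forward solution from $P$ and the backward solution from $-P$ are regular until they first meet $\Sigma$. They meet it transversally, at points $X^+(\mu)$ and $X^-(\mu)$. The mismatch $\mathcal I(X^+)-\mathcal I(X^-)$ has no zero on $\partial D$ and has non-zero degree on $D$.*

*(iii) Whenever $|z_i|=P_3$ on these two arcs, except for $i=3$ at $\pm P$, the one-sided values of $\dot z_i$ are non-zero and have the same sign.*

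**Proof** By oddness we may compute the backward solution from $P$ and then change its sign. There are two cases. In each, we first choose a small disc $D$ and then a small $\delta>0$. All estimates are uniform on $D$.

*Case 1: $a>3b$.* The function $Z/(a-Z)-2Z/(a+b)$ vanishes at $0$. At $Z=a-b$ it equals $(a-b)^2/(b(a+b))>1$. Choose $Z_0\in(0,a-b)$ at which it takes a value $Y\in(1,2)$. Then

$$Z_0>a/2>4,\qquad E_0:=\frac{a+Z_0}{a-Z_0}>3 .$$

Let $\mu=(E,Z)$ be near $(E_0,Z_0)$, and put $y=(1-1/E)/2$. Define

$$
s_\mu=\begin{cases}(Z+b)/a&\text{on }(0,\theta),\\ 1&\text{on }(\theta,Y),\\ 1+\delta&\text{on }(Y,Z),\\ 1/\delta&\text{on }(Z,\infty),\end{cases}
\qquad P=(-\delta,\ Y,\ Z-b\delta^2).
$$

The threshold $\theta>\delta$ is fixed below. While $-\theta<z_1<0$ we have

$$\dot z_3=Z-z_3-b\,(s_\mu(z_2)-1).$$

At $P$ this jumps from $b\delta^2-b\delta$ to $b\delta^2$. Also $\dot z_2=1+\delta-Y<0$ and $\dot z_1>0$ there. This gives (i).

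Forwards from $P$, the coordinate $z_3$ rises towards $Z$ without reaching it. After time $O(\delta)$, $z_1$ turns positive and $z_3$ falls.

Backwards from $P$ there are four stages.

1. After time $-\log(1-\delta)$, $z_3$ reaches $Z$. At that moment $0<z_2-Y=O(\delta)$.
2. Now $\dot z_2=1/\delta-z_2$, so $z_2$ returns to $Y$ in time $O(\delta^2)$. Then $0<z_3-Z=O(\delta^3)$.
3. Now $\dot z_3=Z-z_3$, so $z_3-Z$ stays positive and of order $\delta^3$, while $z_2$ reaches $y$ in time $O(\delta)$. We define $\theta$ as the value of $-z_1$ at this moment. Thus $\delta<\theta=O(\delta)$.
4. Now $\dot z_3=a-b-z_3$ is positive and bounded away from zero. So $z_3$ returns to $Z$ in time $O(\delta^3)$, and $z_2$ changes by $O(\delta^2)$.

The state is now $(0,y,Z)+O(\delta)$. The remaining parts of both arcs lie in $\max|z_i|<Z$. On $(-Z,Z)$ we have $s_\mu=\operatorname{sgn}+O(\delta)$ outside $[-\theta,\theta]$. As $\delta\to0$ the arcs therefore tend to the solutions for $\operatorname{sgn}$ running forwards from $(0,Y,Z)$ and backwards from $(0,-y,-Z)$.

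In backward time $\tau$, the latter solution is

$$\big(e^\tau-1,\ -1+(1-y)e^\tau,\ b-a+(a-b-Z)e^\tau\big)$$

until $z_2=0$. It then enters the octant $(+,+,-)$ with $\mathcal I=((E+1)/2,\ b+E(a-Z))$. By (4), the limiting mismatch is

$$\Big(Y+1+\frac{2Z}{a+b}-\frac{E+1}2,\ \ a+Z-E(a-Z)\Big).$$

This vanishes at $(E_0,Z_0)$, where its Jacobian determinant is

$$-\frac{1+E_0}2+\frac{2(a-Z_0)}{a+b}<0 .$$

At this parameter, $z_2$ changes sign when $z_3=-Z_0(Z_0+b)/a\in(-Z_0,-2)$ and $0<z_1<1$, away from all thresholds. After the initial stages, every other switch involves $z_3$ alone. The arcs are therefore regular, and (ii) follows.

Only $z_3$ attains modulus $P_3$. It does so once more on each arc: forwards after $z_1$ has turned positive, and backwards after stage 4. Both crossings satisfy (iii).

*Case 2: $a\le3b$.* By (3), $b\ge8$ and $a\ge24$. Let $\mu=(\Delta,W)$ and $Z=W+b\Delta$. Take

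$$s_\mu=1\ \text{ on }(0,Z),\qquad s_\mu=1/\delta\ \text{ on }(Z,\infty),\qquad P=(-\delta,Z,W).$$

Define $y$ by

$$y\,(a+b-Z)=b(Z-1)\Delta-Z(a-b-Z). \tag{5}$$

We shall choose $D$ so that

$$\tfrac12<\Delta<\tfrac23,\qquad \tfrac a3<W<\tfrac a2,\qquad 0<y<Z. \tag{6}$$

In particular $a+b-Z>0$. At $P$ we have $\dot z_1>0$ and $\dot z_2=1-Z<0$, while $\dot z_3$ jumps from $a-b/\delta-W<0$ to $a-b-W>0$. This gives (i). The forward arc tends to the solution for $\operatorname{sgn}$ from $(0,Z,W)$.

Backwards from $P$ there are three stages.

1. Here $\dot z_3=-b/\delta+O(1)$, so $z_3$ reaches $Z$ after time $\Delta\delta+O(\delta^2)$. Then $z_1=-\Delta+O(\delta)$ and $z_2=Z+(Z-1)\Delta\delta+O(\delta^2)$.
2. Now $\dot z_2=1/\delta+O(1)$, so $z_2$ returns to $Z$ in time $O(\delta^2)$. Then $z_3=Z+b(Z-1)\Delta\delta+O(\delta^2)$.
3. Now, up to $O(\delta^2)$, the slope $dz_3/dz_2$ is $\delta(a-b-Z)$ for $z_2>0$ and $\delta(a+b-Z)$ for $z_2<0$. By (5) and (6), $z_3$ stays above $Z$ until $z_2=-y+O(\delta)$.

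The rest of the backward arc from $-P$ thus tends to the solution for $\operatorname{sgn}$ from $(\Delta,y,-Z)$, a point of the octant $(+,+,-)$. By (4), the limiting mismatch is

$$\frac1{1-\Delta}\big(y^+-y,\ (2-\Delta)W-a\Delta\big),\qquad y^+:=(1-\Delta)\Big(Z+1+\frac{2W}{a+b}\Big)-1 .$$

Its second component vanishes on the curve $W=a\Delta/(2-\Delta)$. On this curve, for $\frac12\le\Delta\le\frac23$, we have $Z\ge12$ and $0<y^+<Z$. The first component has the sign of

$$\Theta=y^+(a+b-Z)+Z(a-b-Z)-b(Z-1)\Delta .$$

At $\Delta=\frac12$ we have $y^+>(Z-1)/2$, $a+b-Z>11b/6$ and $a-b-Z>-b/6$. Hence $\Theta>b(3Z-5)/12>0$.

At $\Delta=\frac23$ we have $y^+<(Z-1)/3$, $a+b-Z\le11b/6$ and $a-b-Z\le-b/6$. Hence $\Theta<0$.

Along the curve $\Theta$ is a rational function of $\Delta$, so it changes sign at an isolated zero. On a small disc about this zero, (6) holds and the mismatch has degree $\pm1$. The switches listed above occur one at a time and at non-zero speed, which proves (ii).

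For (iii), note that $|z_1|<1<W$. The velocity $\dot z_2$ never vanishes, and it changes sign only at the end of stage 1, where $|z_2|>Z$. Finally, $|z_3|$ returns to $W$ once on each arc, with speed $a+b\pm W$. □

We now smooth the staircase and flatten the minimum of $z_3$ at $P$. We also split the resulting plateau into many plateaux at slightly different heights.

**Proposition 3.3** *There are an admissible $\sigma_*$, numbers $h,c>0$, a compact interval $I\subset(0,h)$ of positive length and a solution $\gamma$ of (1) for $\sigma_*$ such that*

$$\gamma(t+h)=-\gamma(t),\qquad \gamma_3=c\ \text{ on }I,\qquad |\gamma_i(0)|\ne c\quad(i=1,2,3).$$

*For an unbounded set of integers $k$ there are also admissible $\sigma_k$, with solutions $\gamma_k$ satisfying $\gamma_k(t+h_k)=-\gamma_k(t)$, such that:*

*(i) $\sigma_k\to\sigma_*$ and $\gamma_k\to\gamma$ in $C^1$ on compact sets, and $h_k\to h$.*

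*(ii) Divide $I$ into $k$ equal parts. Let $I_{kj}$ be the concentric closed subinterval of the $j$th part with relative length $1-1/k$. Then $\gamma_{k,3}=c_{kj}$ on $I_{kj}$, for distinct positive constants $c_{k1},\dots,c_{kk}$. Apart from these plateaux, $|\gamma_{k,i}(t)|=c_{kj}$ holds for only finitely many $t\in[0,h_k]$.*

**Proof** Since $D$ is compact, all the small constants below can be chosen independently of $\mu$.

*Step 1: smoothing.* Mollify each jump of $s_\mu$ at a non-zero threshold, using a rescaled even kernel which is positive exactly on $(-\varepsilon,\varepsilon)$. For the jump at zero use an even non-negative kernel of the same width which vanishes at zero. Add $\varepsilon\tanh(x/\varepsilon)$. The result $\sigma^0$ is admissible and depends continuously on $\mu$.

By Lemma 3.2(i), the number $-(P_3+a s_\mu(P_1))/b$ lies strictly between the two values of $s_\mu$ adjacent to $P_2$. We can therefore move $P_2$, uniquely and by at most $\varepsilon$, so that $\dot z_3=0$ at $P$. Let $z$ be the solution for $\sigma^0$ which passes through the new point at $t=0$.

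At any zero of $\dot z_3$ in a small fixed neighbourhood of $t=0$, the value $\sigma^0(z_2)$ stays away from both ends of the jump. So $(\sigma^0)'(z_2)$ is of order $1/\varepsilon$ there, whereas $(\sigma^0)'(z_1)\le1$. Hence

$$\ddot z_3=-a(\sigma^0)'(z_1)\dot z_1-b(\sigma^0)'(z_2)\dot z_2>0 .$$

It follows that $t=0$ is the only such zero.

By Lemmas 3.1 and 3.2 we can now fix $\varepsilon$ so that the mismatch still has non-zero degree and, on both arcs,

$$|z_i(t)|=P_3\ \Longrightarrow\ \dot z_i(t)\neq0,\qquad\text{unless }(i,t)=(3,0). \tag{7}$$

Choose $t_0>0$ so small that $\dot z_1>0$ and $\ddot z_3>0$ on $[-2t_0,2t_0]$. Require also that the ranges of $|z_1|$, $z_2$ and $z_3$ on this interval are disjoint and avoid zero.

*Step 2: prescribing the third coordinate.* Let $u$ be smooth, $C^1$-close to $z_3$ on $[-2t_0,2t_0]$, and equal to $z_3$ for $|t|\ge t_0/2$. Solve

$$\dot x_2=-x_2+\sigma^0(u),\qquad \dot x_1=-x_1+\sigma^0(x_2),\qquad x_i(0)=z_i(0).$$

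Then $x_i$ is $C^1$-close to $z_i$, and in particular $\dot x_1>0$. Fix a smooth cutoff $\chi$ supported in $(-2t_0,2t_0)$, with $\chi=1$ on $[-t_0,t_0]$. On the range of $x_1$ define

$$\sigma^u(x_1(t))=-\frac{\chi(t)}a\big(\dot u+u+b\sigma^0(x_2)\big)+(1-\chi(t))\,\sigma^0(x_1(t)).$$

Extend this change oddly, and put $\sigma^u=\sigma^0$ elsewhere. Since the ranges are disjoint, $(x_1,x_2,u)$ solves (1) for $\sigma^u$ on $[-t_0,t_0]$.

As $u\to z_3$ in $C^1$, we have $\sigma^u\to\sigma^0$ uniformly, and

$$a\frac{d}{dt}\sigma^u(x_1)=a\frac d{dt}\sigma^0(z_1)-(\ddot u-\ddot z_3)+o(1).$$

The first term on the right is at least some constant $3m>0$. So $\sigma^u$ is admissible if $\|u-z_3\|_{C^1}$ is small and

$$\ddot u-\ddot z_3\le 2m. \tag{8}$$

For small $\|u-z_3\|_{C^1}$, the continuation of $(x_1,x_2,u)$ is also $C^1$-close to $z$ along both arcs.

*Step 3: the plateaux.* Given $\eta>0$, take a smooth $\psi:\mathbb R\to[0,1]$ which vanishes near zero, equals one outside $[-1,1]$, and satisfies $|t\psi'|+|t^2\psi''|\le\eta$. A slowly varying function of $\log|t|$ will do. Put

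$$u(t)=P_3+\psi(t/\rho)\,(z_3(t)-P_3).$$

Since $z_3-P_3=O(t^2)$, we have $u\to z_3$ in $C^1$ as $\rho\to0$. Moreover

$$\ddot u-\ddot z_3=(\psi(t/\rho)-1)\ddot z_3+O(\eta)\le m$$

for small $\eta$. Fix $\eta$, and then fix a small $\rho$. Now $u\ge P_3$, with equality on an interval $I$ independent of $\mu$.

Choose smooth $\zeta_k\ge0$, supported in $I$, with distinct positive constant values on the intervals $I_{kj}$. Arrange that each of these values is taken at only finitely many other points. By scaling, make $\|\zeta_k\|_{C^2}\to0$. For large $k$, the function $u_k=u-\zeta_k$ satisfies (8).

*Step 4: closing the orbit.* The mismatch for the solution built from $u_k$ is continuous in $\mu$ and uniformly close to that of Step 1. Its degree is non-zero, so it vanishes at some $\mu_k\in D$. The two arcs then join to give a solution running from a point to its negative. This defines $\sigma_k$, $\gamma_k$ and $h_k$.

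Pass to a subsequence along which $\mu_k$ converges. The construction with $u$ at the limiting parameter gives $\sigma_*$, $\gamma$, $h$ and $c=P_3$, and (i) holds. Property (ii) holds on $[-t_0,t_0]$ by the choice of $u_k$. It holds on the rest of a half period by (7) and $C^1$-closeness. Finally, move the time origin to $-t_0$, where no coordinate has modulus $c$. □

## 4 Prescribing the return map

Fix the objects of Proposition 3.3, and put $J=e^{-3h}$. We shall need families of maps depending on a parameter $\nu$ in a compact interval.

Call a smooth family $\Psi_\nu:\mathbb R^2\to\mathbb R^2$ *realisable* if the following holds for every closed disc $K$, integer $r\ge1$ and $\eta>0$. There is a smooth family of tanh sums $\sigma_\nu$ with half-return maps $R_\nu$ on $K$ such that $R$ is $\eta$-close to $\Psi$ in $C^r$, jointly in $(\nu,x)$, and the return times are within $\eta$ of $h$. Limits of realisable families, in $C^\infty$ on compact sets, are again realisable.

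Write $A(t)=Df_{\sigma_*}(\gamma(t))$ and $e_2=(0,1,0)^T$. Identify the plane $\Pi=\dot\gamma(0)^\perp$ linearly with $\mathbb R^2$, and let $\pi$ be the orthogonal projection onto $\Pi$.

**Lemma 4.1** *Let $g_\nu(t,q)$ be smooth and zero for $t\notin I$, with $\partial_qg_\nu$ non-negative and bounded. Consider*

$$\dot\xi=A(t)\xi+g_\nu(t,\xi_3)\,e_2,\qquad \xi(0)\in\Pi. \tag{9}$$

*Then the family of maps $\xi(0)\mapsto-\pi\xi(h)$ is realisable.*

**Proof** Fix $K$ and $r$. Solutions of (9) starting in $K$ are uniformly bounded on $[0,h]$, so we may alter $g$ for large $|q|$. First make it bounded, keeping it non-decreasing. Then multiply it by a slowly varying cutoff. We may thus assume that $g$ has compact support in $q$ and that $\partial_qg>-\sigma_*'(c)/2$.

Let $t_{kj}$ be the midpoint of $I_{kj}$. For $x\ge0$ set

$$\sigma(x)=\sigma_k(x)+\varepsilon\sum_{j=1}^k g_\nu\Big(t_{kj},\frac{x-c_{kj}}\varepsilon\Big), \tag{10}$$

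and extend oddly. For large $k$, and then small $\varepsilon$, the summands have disjoint supports away from zero and $\sigma$ is admissible.

Substitute $z=\gamma_k(t)+\varepsilon\xi$ in (1). The sum in (10) contributes constant vector multiples of the terms

$$g_\nu\Big(t_{kj},\ \frac{\pm\gamma_{k,i}(t)-c_{kj}}{\varepsilon}\pm\xi_i\Big).$$

These terms, and each of their derivatives in $(\nu,\xi)$, are bounded independently of $\varepsilon$. For fixed $t$ and bounded $\xi$ they vanish for small $\varepsilon$, unless $\pm\gamma_{k,i}(t)=c_{kj}$.

By Proposition 3.3(ii) and dominated convergence, the vector field for $\xi$ tends, as $\varepsilon\to0$, to

$$Df_{\sigma_k}(\gamma_k(t))\,\xi+\sum_j\mathbf 1_{I_{kj}}(t)\,g_\nu(t_{kj},\xi_3)\,e_2 .$$

The convergence is in $L^1$ with respect to $t$, with values in $C^{r+1}$ on compact sets of $(\nu,\xi)$. As $k\to\infty$, this field tends in the same sense to that of (9). Gronwall's inequality, applied to the solutions and their derivatives, gives convergence of the solution maps in $C^r$.

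Near $\pm\gamma_k(0)$ no coordinate meets the supports in (10). The vector field there is $f_{\sigma_k}$, independently of $\varepsilon$. Passing from time $h_k$ to the plane $-(\gamma_k(0)+\Pi)$ is therefore a fixed smooth projection along flow lines. After rescaling, it tends to the linear projection along $\dot\gamma_k(0)$, which in turn tends to $\pi$. The embedding $\iota x=\gamma_k(0)+\varepsilon x$ thus gives the required approximation.

There is no earlier return for small $\varepsilon$. Indeed, $\gamma_k(t)=\pm\gamma_k(0)$ with $0<t<h_k$ would repeat a plateau, contrary to Proposition 3.3(ii).

Finally, fix $k$ and $\varepsilon$. For $|x|<M$,

$$\sigma(x)=\tfrac12\int_{-M}^M\sigma'(\theta)\operatorname{sgn}(x-\theta)\,d\theta .$$

Take $M$ large and replace $\operatorname{sgn}(x-\theta)$ by $\tanh\lambda(x-\theta)$ with $\lambda$ large. Replace the integral by a fine symmetric Riemann sum, and divide by the derivative at zero. This approximates $\sigma$ by tanh sums in $C^{r+1}$ on any given compact set, smoothly in $\nu$. The half-return maps change arbitrarily little. □

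The force $g$ must be monotone, and it acts only for a fixed length of time. We show next that neither restriction matters. A *shear* is a map of the form

$$V_F(x,y)=(x,\ y+F(x))\qquad\text{or}\qquad U_F(x,y)=(x-F(y),\ y),$$

with $F$ smooth and $F'$ bounded. In a family the bound is to be uniform.

**Lemma 4.2** *For a suitable identification of $\Pi$ with $\mathbb R^2$, there is a linear map $L$ with $\det L=-J$ such that $L\circ\Phi_\nu$ is realisable whenever $\Phi_\nu$ is a finite composition of smooth families of shears.*

**Proof** *Step 1: reduction to a scalar equation.* The vector $\dot\gamma(t)$ solves $\dot\xi=A(t)\xi$, and its third component vanishes on $I$. So (9) descends to the quotient planes $\mathbb R^3/\mathbb R\dot\gamma(t)$.

On $I$ the linear forms

$$q=\xi_3,\qquad \dot q=-\xi_3-a\sigma_*'(\gamma_1)\xi_1-b\sigma_*'(\gamma_2)\xi_2$$

are independent and vanish on $\dot\gamma$. They are therefore coordinates on the quotient. In these coordinates,

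$$\ddot q=\alpha_0(t)q+\alpha_1(t)\dot q-b\sigma_*'(\gamma_2(t))\,g(t,q), \tag{11}$$

where $\alpha_0,\alpha_1$ are smooth and independent of $g$.

On a short subinterval of $I$, choose solutions $u_1>0$ and $u_2$ of the homogeneous equation such that $\tau=u_2/u_1$ increases from $0$ to $1$. Their Wronskian $\omega=u_1\dot u_2-\dot u_1u_2$ is positive. With $Q=q/u_1$, equation (11) becomes

$$\frac{d^2Q}{d\tau^2}=-G(\tau,Q),\qquad G=\frac{u_1^3}{\omega^2}\,b\,\sigma_*'(\gamma_2)\,g(t,u_1Q). \tag{12}$$

Since $b>0$, we can obtain any smooth $G$ which vanishes near $\tau=0,1$ and has $\partial_QG$ non-negative and bounded.

The evolution outside this subinterval is linear and independent of $G$. Use the values of $(Q,Q')$ at $\tau=0$ as coordinates on $\Pi$. The map of Lemma 4.1 is then $L\circ\Phi^G$, where $\Phi^G$ is the time-one map of (12) and $L$ is a fixed linear map.

To find $\det L$, take $g=0$. Since $\operatorname{tr}A=-3$, the map $\xi(0)\mapsto-\xi(h)$ on $\mathbb R^3$ has determinant $-J$. It fixes $\dot\gamma(0)$, so the quotient map also has determinant $-J$. As $\Phi^0$ preserves area and orientation, $\det L=-J$.

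*Step 2: kicks.* Concentrate $G$ just after the times $j/N$, for $0\le j<N$. In the limit we obtain any succession of $N$ steps of the following kind: a kick $Q'\mapsto Q'-\psi(Q)$, with $\psi'$ non-negative and bounded, followed by free motion for time $1/N$.

In the coordinates $(x,y)=C_N(Q,Q'):=(Q-Q'/N,\ Q)$, one step is

$$H_F(x,y)=(y,\ F(y)-x),\qquad F(y)=2y-\psi(y)/N .$$

Here $F$ can be any smooth function with bounded derivative and $F'\le2$. It suffices to write $C_N\Phi_\nu C_N^{-1}$ as a product of exactly $N$ such maps, for some $N$.

Call $V_F$ or $U_F$ *basic* if $F'\le2$. A basic shear uses four steps, because

$$V_F=H_FH_0^3,\qquad U_F=H_0^3H_F .$$

For $\kappa>0$, the matrix

$$B_\kappa=\begin{pmatrix}1&\kappa\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1/\kappa&1\end{pmatrix}\begin{pmatrix}1&\kappa\\0&1\end{pmatrix}=\begin{pmatrix}0&\kappa\\-1/\kappa&0\end{pmatrix}$$

is a product of three basic shears. So $\operatorname{diag}(\kappa,1/\kappa)=B_\kappa B_1^3$ is a product of twelve. Conjugating by such a diagonal matrix makes the slope of any shear as small as we wish. Every shear is therefore a product of 25 basic shears, that is, of 100 steps.

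Suppose that $\Phi_\nu$ is a product of $n$ shears. The matrix $C_N$ is a positive multiple of an element of $SL_2(\mathbb R)$, and every such element is a product of four linear shears. Conjugation by a scalar takes shears to shears. Hence $C_N\Phi_\nu C_N^{-1}$ is a product of $n+8$ shears, whatever the value of $N$. Take $N=100(n+8)$. □

We use the planar case of the approximation theorem of Turaev (2003).

**Proposition 4.3** *A smooth area- and orientation-preserving diffeomorphism of $\mathbb R^2$ can be approximated, in $C^r$ on any compact set, by finite compositions of maps $(x,y)\mapsto(y+\eta,\ p(y)-x)$, where $\eta$ is a constant and $p$ is a polynomial.*

**Theorem 4.4** *Let the weights satisfy (2), with $w_2<0$. There is $h>0$, depending only on the weights, with the following property. Let $\Psi$ be any smooth diffeomorphism of $\mathbb R^2$ with*

$$\det D\Psi\equiv-e^{-3h}.$$

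*For every closed disc $K$, integer $r\ge1$ and $\eta>0$, there is a tanh sum $\sigma$ for which (1) has a half-return map $R$ on $K$ with*

$$\|R-\Psi\|_{C^r(K)}<\eta,\qquad |T-h|<\eta .$$

**Proof** The map $L^{-1}\Psi$ preserves area and orientation. On compact sets, each map in Proposition 4.3 agrees with a product of shears. So $L^{-1}\Psi$ is a limit of such products, and Lemma 4.2 applies. □

**Remark 4.5** The condition on the Jacobian reflects the constant divergence $-3$ of (1). It is the only condition imposed on $\Psi$.

## 5 Strange attractors and the sign of the second weight

We need a result on the Hénon family

$$\mathcal H_{\nu,\beta}(x,y)=\big(\sqrt\beta\,y,\ 1-\nu y^2+\sqrt\beta\,x\big).$$

The existence of the attractor is due to Benedicks and Carleson (1991), and for nearby families to Mora and Viana (1993). The statistical statement is due to Benedicks and Young (1993) and Benedicks and Viana (2001).

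**Proposition 5.1** *There is $\beta_0>0$ with the following property. Let $0<\beta<\beta_0$, and take a smooth family sufficiently close to $\mathcal H_{\nu,\beta}$ in $C^3$, jointly in $(\nu,x,y)\in[1,3]\times[-4,4]^2$. For a set of $\nu$ of positive measure, the map has a Hénon-like strange attractor. This is an infinite compact transitive set whose basin has non-empty interior. It is the support of an ergodic invariant measure with a positive Lyapunov exponent, and Lebesgue almost every point of the basin is generic for that measure.*

**Theorem 5.2** *Let the weights satisfy (2), with $w_2<0$, and let $n\ge1$. There is a tanh sum $\sigma$ for which (1) has all of the following properties.*

*(i) An iterate of a half-return map has a Hénon-like strange attractor. For almost every initial state in a non-empty open subset of $\mathbb R^3$, the $\omega$-limit set contains no equilibrium and is not a periodic orbit.*

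*(ii) There are at least $n$ exponentially stable limit cycles.*

*(iii) There is a compact hyperbolic invariant set on which the flow has topological entropy at least $n$.*

**Proof** Consider families

$$\Psi_\nu(x,y)=(y,\ F_\nu(y)+Jx),\qquad\nu\in[1,3],$$

with $F$ smooth and compactly supported in $y$. Such a map is a shear followed by $L_0(x,y)=(y,Jx)$. Since $L^{-1}L_0\in SL_2(\mathbb R)$, Lemma 4.2 shows that the family is realisable. We specify $F_\nu$ on three disjoint collections of intervals.

First take an integer $\ell$ with $\log\ell>n(h+1)$, and put $F_\nu(y)=M\sin\pi y$ near $[\frac12,\ell+\frac12]$. For large $M$, the points of $[\frac12,\ell+\frac12]^2$ whose images stay in this square form $\ell$ thin strips near $y=1,\dots,\ell$. Each strip is mapped across the square, and $|F_\nu'|>M$ on it. This is a hyperbolic horseshoe with $\ell$ symbols. It persists for $R_\nu$. With return times below $h+1$, it gives (iii).

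Next choose $n$ further points $d_i$, and put $F_\nu=(1-J)d_i$ near $d_i$. Then $(d_i,d_i)$ is a fixed point with eigenvalues $\pm\sqrt J$. These fixed points persist and give (ii).

Finally choose $k=2m+1$ with $\beta:=J^k<\beta_0$. Take widely separated points $v_j$, indexed modulo $k$. On long disjoint intervals about them put

$$
F_\nu(v_j+y)=v_{j+1}-Jv_{j-1}+\begin{cases}J^{-m}(1-\nu y^2),&j=0,\\0,&j\ne0.\end{cases}
$$

Use coordinates centred at the points $(v_{j-1},v_j)$. Each step with $j\ne0$ is then $L_0$, and $L_0^2=J\,\mathrm{Id}$. On as large a box about $(v_{-1},v_0)$ as we need,

$$\Psi_\nu^k(x,y)=\big(J^my,\ 1-\nu y^2+J^{m+1}x\big).$$

In the coordinates $(\sqrt J\,x,y)$ this is $\mathcal H_{\nu,\beta}$. For a sufficiently accurate realisation, Proposition 5.1 applies to $R_\nu^k$. Choose one of the parameters which it provides.

Take a short flow box over an open subset of the basin. For almost every point of this box, the $\omega$-limit set $\Omega$ meets the compact transversals $\pm\iota K$ in an infinite set. A periodic orbit meets them in only finitely many points, so $\Omega$ is not a periodic orbit. Also, $\Omega$ lies in the compact union of the orbit segments which define $R_\nu$ and their negatives. It therefore contains no equilibrium. □

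**Corollary 5.3** *For weights satisfying (2), the following are equivalent:*

*(i) $w_2\ge0$;*

*(ii) for every admissible $\sigma$, every $\omega$-limit set of (1) which contains no equilibrium is a periodic orbit.*

*The equivalence remains true if $\sigma$ ranges only over tanh sums.*

**Proof** If $w_2<0$, Theorem 5.2 contradicts (ii).

For $w_2\ge0$ we follow the argument of Townley et al. First, $w_1<0$. Otherwise $w_2\ge4$ and $0\le w_1\le2w_2-8$, so that

$$4w_2^3-27w_1^2\ge4(w_2-12)^2(w_2-3)\ge0,$$

contrary to (2). In the coordinates $(-z_1,z_2,-z_3)$, all off-diagonal entries of the Jacobian are then non-positive, so the system is competitive. Its forward orbits are bounded. For a competitive system on $\mathbb R^3$, a compact limit set without equilibria is a periodic orbit (Smith 1995, Chapter 3, Theorem 4.1). □

**Remark 5.4** (i) Townley et al. looked for coordinates in which (1) is competitive when $w_2<0$. For the triggering functions of Theorem 5.2, no diffeomorphism of $\mathbb R^3$ provides such coordinates. This applies in particular to the weights $(-34,-7)$ of their simulation.

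(ii) Under (3), every feedback circuit of the Jacobian is negative at every point. A positive circuit, which Thomas (1999) suggested as a requirement for chaos, is therefore unnecessary even in three dimensions.

## 6 Conclusions

For smooth, odd, bounded, increasing triggering functions, the line $w_2=0$ is the exact limit, within the region (2), of the Poincaré–Bendixson theory of the Teaching Network. At every pair of weights in the region beyond that line, a suitable analytic triggering function gives a strange attractor. The weights alone then bound neither the number of stable limit cycles nor the entropy.

The triggering functions constructed here depend on the weights. They have several steep steps and are not concave on the positive half-line. Our results do not decide whether generic orbits approach periodic orbits for tanh itself when $w_2<0$. They show that a proof, for even one such pair of weights, must use more than oddness, boundedness, monotonicity, analyticity and the slope at the origin.
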